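\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\AVaR}{\text{\rm AV@R}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Dynamic Risk Preference Persuasion\\ with Almost Unchanged Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-maker who revises her risk preference time-consistently can be influenced by what she is told before each revision. This paper determines how far that influence reaches when the state is revealed in many small steps. The receiver uses average value-at-risk and revises its confidence level after each public observation. Before each observation, a committed sender issues a signal that may depend on the loss and on future observations. Suppose that the loss has an almost everywhere continuous density in each state. We prove that, as the number of steps grows, the sender can implement every state-dependent confidence level whose mean is the initial level. He can do so for all initial levels at once, provided their order is kept, while the receiver's beliefs remain asymptotically those she would hold without him, in Kolmogorov distance. This conclusion holds if and only if the state is revealed gradually. When the observations are uninformative fair coins, we also find the exact rate: $N$ rounds that change beliefs by at most $\epsilon$ can move the level $\alpha$ by order $\min\{N^{1/3}\epsilon,\alpha,1-\alpha\}$ on average, and no more. We derive consequences for spectral risk measures, for actions, and for reinsurance.
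\end{abstract}

\section{Introduction}
\label{sec:intro}

A risk manager wants a decision-maker to be cautious where failure is costly and close to neutral where it is not. Liu \cite{liu} asks whether information can bring this about in a systematic way, and proposes a model for the question. A receiver evaluates a loss by average value-at-risk (AV@R). A sender's signal changes her belief about a state. When the state is revealed, she adjusts her confidence level by the time-consistent rule of Pflug and Pichler \cite{pp}. The adjustment depends on her earlier belief, so the signal still matters after the state is known.

One round of this mechanism is weak, and it can point in the wrong direction. Suppose that losses are continuously distributed and that one state is stochastically the riskiest. Then no signal about the state raises the confidence level in that state above its initial value. Liu leaves dynamic policies for future work. This leads to our question: which risk preferences can be installed when signals and revisions alternate many times, and how much must beliefs change along the way?

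The contributions of this paper are the following.
\begin{itemize}
\item \textbf{Modeling framework}. We keep the prior, the conditional loss distributions and the revision rule of \cite{liu}, and reveal the state through $N$ exogenous public observations. The sender issues one signal before each of them. We call a sequence of policies \emph{covert} if, with high probability, the receiver's belief about the state and the loss stays close at all times to her belief without signals. Closeness is measured by a Kolmogorov distance. This separates the persuasion of preferences from the persuasion of beliefs.

\item \textbf{Theoretical analysis}. Theorem \ref{thm:main} characterizes the implementable preferences as $N\to\infty$. It assumes that the loss has almost everywhere continuous conditional densities and that signals may depend on the loss and on future observations. Under gradual revelation, the only constraints are that each confidence level is preserved on average and that different initial levels keep their order. Every target that meets them is implemented covertly, and gradual revelation is necessary for this conclusion. For an atomless prior we obtain the sender's limiting value in closed form. We also find all spectral preferences that can be installed with probability tending to one, when the initial spectrum is bounded and bounded away from zero. Risk neutrality is always among them.

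Theorem \ref{thm:rate} shows that, for continuous losses, $N$ rounds amplify a change in beliefs by a factor of at most $4N^{1/3}$. The order $N^{1/3}$ is attained when the observations are fair coins.

A sender who cannot condition on the loss faces further constraints when losses are continuous (Proposition \ref{prop:two}). With finitely many states, a finitely valued loss satisfying a nondegeneracy condition, and the sender-preferred tie-breaking of \cite{liu}, gradual revelation again lets him reach every profile with the right mean (Theorem \ref{thm:finite}).

\item \textbf{Application}. In the exponential reinsurance model of \cite{liu}, with an atomless prior, we compute the largest limiting profit from covert persuasion. An insurer who would buy cover only in the safest states, if at all, is led to buy it in the riskiest ones.
\end{itemize}

\subsection{Literature review}

The closest work is \cite{liu}, which treats one round and describes the sender's value by the convex envelope method of Kamenica and Gentzkow \cite{kg}. In one round the revised level depends on the belief only through a quantile of the loss. That problem is therefore close to persuasion with a one-dimensional response \cite{kcw} and to the study of posterior quantiles \cite{yz}. Anunrojwong et al.\ \cite{ail} and Chen \cite{chen} study the persuasion of receivers whose nonlinear risk preferences are fixed.

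Dynamic persuasion usually works through the path of beliefs \cite{ely}, which may also enter utility directly \cite{dh}. Azrieli and Das \cite{ad} show that repetition can help a sender whose receiver updates in a biased way. Our receiver applies Bayes' rule correctly, and her beliefs are almost unaffected.

The confidence level also serves as a state variable in risk-averse control \cite{chow}, and Moghimi and Ku \cite{mk} track the corresponding revision of spectral measures. Hau et al.\ \cite{hau} show that the decomposition of AV@R is valid for evaluating a fixed loss but does not commute with optimization. We use it only for a fixed loss.

Three ideas in the proofs come from elsewhere. Martingales that alternate between two restricted kinds of moves are the bi-martingales of Aumann and Hart \cite{ah}. Hiding a message until a key arrives is the one-time pad \cite{shannon}; see \cite{cfg} for secrecy in information design. Our count of boundary crossings is a discrete form of Tanaka's formula \cite[Chapter VI]{ry}.

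\subsection{Paper organization}

Section \ref{sec:framework} sets up the model. Section \ref{sec:perse} presents the characterization, the rate, and the role of the sender's knowledge. Section \ref{sec:actions} adds actions, Section \ref{sec:application} treats reinsurance, and Section \ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{Framework}
\label{sec:framework}

\subsection{Uncertainty, states, and signals}

The state $t$ lies in a standard Borel space $T$ and has prior $\mu_0$. The loss $Y$ is real and integrable, with conditional law $P(\cdot|t)$. The main theorem uses the following condition.

\begin{assumption}
\label{ass:density}
There is a Borel function $f$ on $T\times\R$ such that, for every $t$, $f(t,\cdot)$ is a density of $P(\cdot|t)$ and is continuous Lebesgue almost everywhere.
\end{assumption}

A \emph{revelation} specifies, for each horizon $N$, public observations $\theta=(\theta_1,\dots,\theta_N)$ with values in standard Borel spaces. The state is a function of $\theta$, and $Y$ is independent of $\theta$ given $t$. The sender does not choose the revelation. Let $\cF_k$ be generated by $\theta_1,\dots,\theta_k$. We suppress the dependence on $N$.

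\begin{definition}
A revelation is \emph{gradual} if, for every Borel set $E\subset T$,
\[
\max_{1\le k\le N}\big|\PP(t\in E|\cF_k)-\PP(t\in E|\cF_{k-1})\big|\to0
\quad\text{in probability as }N\to\infty .
\]
\end{definition}

By uniform approximation, the same then holds for conditional expectations of any bounded Borel function of $t$. For an example, let $t$ be a Borel function of a Brownian path on $[0,1]$, and let $\theta_k$ be the part of the path on $[(k-1)/N,k/N]$. This revelation is gradual because Brownian martingales are continuous. Every prior, including every finite one, arises in this way.

A \emph{policy} is a Markov kernel from $(\theta,Y)$ to signals $(s_1,\dots,s_N)$ in a finite set. The sender commits to it. The policy is \emph{state-based} if the kernel does not depend on $Y$. The receiver sees $s_1,\theta_1,s_2,\theta_2,\dots$ in this order. We write $\cG_k^-$ for her information after $s_k$ and $\cG_k$ for her information after $\theta_k$, with $\cG_0$ trivial. The conditional distribution functions of $Y$ given $\cG_k^-$, $\cG_k$ and $\cF_k$ are $F_k^-$, $F_k$ and $F_k^0$.

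\subsection{Risk preference and its revision}

For a loss with quantile function $q$, let $\AVaR_\alpha=(1-\alpha)^{-1}\int_\alpha^1q(v)\,dv$. Level $0$ gives the expectation, and level $1$ is defined as the essential supremum.

The receiver starts at level $\alpha_0=\alpha$, and each stage repeats the step of \cite{liu}. The signal $s_k$ changes her belief but not her level. After $\theta_k$ she follows the decomposition of AV@R in \cite{pp} and sets
\[
\alpha_k=1-(1-\alpha_{k-1})\,\E[Z|\cG_k],
\]
where $Z$ is an optimal dual variable for $\AVaR_{\alpha_{k-1}}(Y|\cG_k^-)$. Optimality means that $(1-\alpha_{k-1})Z$ takes values in $[0,1]$, has conditional mean $1-\alpha_{k-1}$, and equals $1$ above and $0$ below some $\cG_k^-$-measurable threshold $\nu_k\in[-\infty,\infty]$. The admissible revisions are thus the $\cG_k$-measurable solutions of
\begin{equation}
\label{eq:revision}
F_k(\nu_k-)\le\alpha_k\le F_k(\nu_k),
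\qquad
\E[\alpha_k|\cG_k^-]=\alpha_{k-1}.
\end{equation}
We use \eqref{eq:revision} at level $1$ as well. The level is a martingale, and $0$ and $1$ are absorbing. The model of \cite{liu} is the case of finite $T$, $N=1$, $\theta_1=t$ and state-based policies.

Suppose that every $P(\cdot|t)$ is atomless. Since signals take finitely many values, $F_k^-$ and $F_k$ are then continuous, and \eqref{eq:revision} becomes
\begin{equation}
\label{eq:quantile}
F_k^-(\nu_k)=\alpha_{k-1},\qquad \alpha_k=F_k(\nu_k).
\end{equation}
Two solutions $\nu_k$ enclose an interval of conditional probability zero. Hence $\alpha_k$ is almost surely unique and no tie-breaking is involved. We take the left quantile and write $\alpha_k(u)$ for the level of a receiver who starts at $u$. It is nondecreasing in $u$.

\paragraph{Spectral preferences.}
A \emph{spectrum} is a nonnegative, nondecreasing, left-continuous function $\sigma$ on $(0,1)$ with integral one. It defines the risk measure $\rho_\sigma=\int_0^1q(v)\sigma(v)\,dv$. Write $\sigma(v)=\int\1\{u<v\}\,\varsigma(du)$ for a measure $\varsigma$ on $[0,1)$, so that $\rho_\sigma=\int(1-u)\AVaR_u\,\varsigma(du)$. As in \cite{mk}, we revise $\rho_\sigma$ by revising each component. The revised spectrum is
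\begin{equation}
\label{eq:spectral}
\sigma_k=\frac{S_k}{\int_0^1S_k(v)\,dv},
\qquad
S_k(v)=\int\1\{\alpha_k(u)<v\}\,\varsigma(du).
\end{equation}
Thus the curve $u\mapsto\alpha_k(u)$ describes all spectral receivers at once.

\subsection{Dynamic risk preference persuasion}

For two $\sigma$-fields, let
\[
d(\cG,\cF)=\sup_{E,\,y}\big|\PP(t\in E,\,Y\le y|\cG)-\PP(t\in E,\,Y\le y|\cF)\big|,
\]
where $E\subset T$ is Borel, $y\in\R$, and regular conditional laws are used. The \emph{distortion} of a policy is the random variable
\[
d_N=\max_{1\le k\le N}\max\{d(\cG_k^-,\cF_{k-1}),\,d(\cG_k,\cF_k)\}.
\]
It controls the belief about the state in total variation and the distribution function of the loss uniformly. It allows the receiver to learn about remote digits of the loss.

\begin{definition}
A \emph{target} is a Borel function $a:T\times[0,1]\to[0,1]$. It is \emph{plausible} if $\E\,a(t,u)=u$ for every $u$, and $a(t,u)\le a(t,u')$ almost surely whenever $u\le u'$. A sequence of policies, one for each $N$, \emph{implements} $a$ if
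\[
\sup_{u\in[0,1]}\E\,|\alpha_N(u)-a(t,u)|\to0 .
\]
The sequence is \emph{covert} if $d_N\to0$ in probability.
\end{definition}

For a single initial level $\alpha\in(0,1)$, a \emph{profile} is a Borel function $a:T\to[0,1]$. A profile with mean $\alpha$ extends to a plausible target by linear interpolation through $(0,0)$, $(\alpha,a(t))$ and $(1,1)$.

\section{Preference persuasion per se}
\label{sec:perse}

\subsection{Which preferences can be induced?}

Without signals the threshold in \eqref{eq:quantile} need never move. The final level is then $P(Y\le\nu_1|t)$, which is lowest in the riskiest states. The next theorem shows that this link between the level and the loss can be removed entirely.

\begin{theorem}
\label{thm:main}
Suppose that Assumption \ref{ass:density} holds, and fix a revelation.
\begin{enumerate}
\item[(i)] Every implementable target is plausible.
\item[(ii)] If the revelation is gradual, every plausible target is implemented by a covert sequence of policies.
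\item[(iii)] If every plausible target is implemented by a covert sequence, the revelation is gradual.
\end{enumerate}
Moreover, a covert sequence that implements $a$ satisfies, for every $u$,
\begin{equation}
\label{eq:tracking}
\max_{0\le k\le N}\big|\alpha_k(u)-\E[a(t,u)|\cF_k]\big|\to0\quad\text{in probability.}
\end{equation}
\end{theorem}

For instance, the sender can pick any set of states of probability $\alpha$, drive the level to $1$ on that set, and drive it to $0$ elsewhere. If $t$ is a whole Brownian path, \eqref{eq:tracking} says that the level can be made to track any $[0,1]$-valued Brownian martingale that starts at $\alpha$. The sender does not need to know the initial level, since one policy serves all $u$.

The idea of the proof is as follows. Cut the range of $Y$ into short cells, and call the cumulative probabilities of the cells \emph{boundaries}. A signal can correlate the position of $Y$ inside its cell with the next observation, without saying anything about the cell or the state. This lets the sender dictate how the level responds to that observation. The one restriction is that the level cannot cross a boundary, because the threshold is fixed during an observation.

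When the level comes within $\delta$ of a boundary, the sender therefore releases a weak signal that moves the boundary by $\pm2\delta$. We call it a \emph{nudge}. Each nudge raises the expected distance between the level and that boundary by at least $\delta$. The distance is bounded, so only $O(1/\delta)$ nudges occur on average. Each adds $O(\delta^2)$ to the variance of beliefs, and their total effect vanishes with $\delta$.

The theorem reduces the sender's problem to the choice of one multiplier.

\begin{corollary}
\label{cor:value}
Suppose that Assumption \ref{ass:density} holds, the revelation is gradual, $\mu_0$ is atomless, and $\alpha\in(0,1)$. Let $v(t,u)$ be bounded, Borel in $t$ and continuous in $u\in[0,1]$. Then
\[
\lim_{N\to\infty}\ \inf_{\text{\rm policies}}\E\,v(t,\alpha_N)
=\max_{p\in\R}\ \E\min_{u\in[0,1]}\big[v(t,u)+p(u-\alpha)\big],
\]
and a covert sequence attains this limit.
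\end{corollary}

For bounded losses, the choice $v(t,u)=\AVaR_u(Y|t)$ gives the objective of \cite{liu}. The mean constraint prevents the sender from moving an AV@R receiver to a different level with certainty. Spectral receivers have less protection.

\begin{corollary}
\label{cor:spectral}
Suppose that Assumption \ref{ass:density} holds, the revelation is gradual, and $\mu_0$ is atomless. Let the initial spectrum $\sigma$ be bounded and bounded away from zero, let $\sigma'$ be any spectrum, and let $U$ be uniform on $(0,1)$. Some sequence of policies achieves $\|\sigma_N-\sigma'\|_{L^1}\to0$ in probability if and only if
\begin{equation}
\label{eq:factor}
\sigma(U)\text{ has the same law as }W\sigma'(U)\text{ for some }W\ge0\text{ independent of }U.
\end{equation}
In that case the sequence can be chosen covert.
\end{corollary}

The spectrum $\sigma'\equiv1$ always satisfies \eqref{eq:factor}. Every such receiver can therefore be made asymptotically risk-neutral, with probability tending to one. On the other hand, \eqref{eq:factor} forces $\E W=1$, so $\sigma'(U)$ is below $\sigma(U)$ in convex order and $\rho_{\sigma'}\le\rho_\sigma$. No more risk-averse spectrum can be installed with probability tending to one.

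\subsection{How many rounds are needed?}

We next compare the movement of the level with the movement of beliefs. The cleanest test is the \emph{coin environment}. Here $T$ is a singleton, $Y$ has a continuous distribution function, and the $\theta_k$ are independent fair signs. Without the sender, neither the belief nor the level would move.

\begin{theorem}
\label{thm:rate}
There are absolute constants $c,C>0$ for which the following statements hold.
\begin{enumerate}
\item[(i)] If every $P(\cdot|t)$ is atomless, then for every revelation and every policy,
\[
\E|\alpha_N-\alpha|\le4N^{1/3}\big(\E\|F_N-F_0\|_\infty^2\big)^{1/2}.
\]
\item[(ii)] In the coin environment, let $\epsilon\in(0,1]$. Let $H$ be a finitely supported law on $[0,1]$ with mean $\alpha$ whose support has diameter $\ell$. There is a policy with $d_N\le\epsilon$ almost surely under which the law of $\alpha_N$ is within $C(1+\ell/\epsilon)^3/N$ of $H$ in total variation.
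\item[(iii)] In the coin environment, for all $N\ge1$, $\epsilon\in(0,1]$ and $\alpha\in(0,1)$,
\[
c\min\{N^{1/3}\epsilon,\alpha,1-\alpha\}
\le\sup_{d_N\le\epsilon\ \text{\rm a.s.}}\E|\alpha_N-\alpha|
\le4\min\{N^{1/3}\epsilon,\alpha,1-\alpha\}.
\]
\end{enumerate}
\end{theorem}

In the coin environment, then, order $\epsilon^{-3}$ rounds are necessary and sufficient for a change of preference of order one with distortion $\epsilon$. Adding up $N$ martingale increments of size $\epsilon$ would suggest $\epsilon^{-2}$. The extra factor is the cost of crossing boundaries.

\subsection{What must the sender know?}

Theorem \ref{thm:main} lets signals depend on the loss. Under Assumption \ref{ass:density}, this cannot be dropped in general.

\begin{proposition}
\label{prop:two}
Let $T=\{t_1,t_2\}$ with $\mu_0(t_1)>0$. Suppose that both conditional laws are atomless and that $P(Y\le y|t_1)\le P(Y\le y|t_2)$ for all $y$. Then $\E[\alpha_N|t=t_1]\le\alpha$ for every revelation and every state-based policy.
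\end{proposition}

If the loss has atoms, \eqref{eq:revision} may have several solutions. Liu \cite{liu} lets the sender select among them. Under this convention atoms can play the role of cells, and knowledge of the loss is not needed.

\begin{theorem}
\label{thm:finite}
Let $T$ be finite and let $Y$ take values $y_1<\dots<y_m$. Suppose that, for each $j<m$, the numbers $P(Y\le y_j|t)$, $t\in T$, are distinct. Suppose that the revelation is gradual and that the sender selects among the solutions of \eqref{eq:revision}. Then, for every $\alpha\in(0,1)$ and every profile $a$ with mean $\alpha$, some covert sequence of state-based policies and selections satisfies $\E|\alpha_N-a(t)|\to0$.
\end{theorem}

\section{Preference persuasion with actions}
\label{sec:actions}

Now let the receiver choose an action $x$ from a finite set $A$ after stage $N$. She minimizes $\AVaR_{\alpha_N}(l(x,Y)|\cG_N)$, where each $l(x,\cdot)$ is bounded and continuous. The loss $Y$ that drives the revisions is fixed in advance. A covert sender has a vanishing effect on the distributions she faces, yet he can determine her choice.

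\begin{corollary}
\label{cor:actions}
Suppose that Assumption \ref{ass:density} holds and the revelation is gradual. Let $x^*:T\to A$ be Borel. Suppose that there is a profile $a:T\to[0,1)$ with mean $\alpha\in(0,1)$ such that, for almost every $t$, $x^*(t)$ is the unique minimizer of $\AVaR_{a(t)}(l(x,Y)|t)$. Then, under some covert sequence of policies, the receiver chooses $x^*(t)$ with probability tending to one.
\end{corollary}

The initial level thus acts as a budget of risk aversion, which the sender allocates across states.

\section{Application}
\label{sec:application}

We return to the reinsurance model of \cite{liu}, with a continuum of states. Given $t\in[\underline t,\bar t\,]\subset(0,\infty)$, the insurer's loss is exponential with rate $t$. Small values of $t$ are the risky ones. The premium is $1+\kappa$ times the expected indemnity given $\cG_N$, with $\kappa>0$. Put $\bar\alpha=\kappa/(1+\kappa)$.

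We use the optimal contract of Chi and Tan \cite{ct}, as stated in \cite{liu}. If $\alpha_N\le\bar\alpha$, the insurer buys nothing. If $\alpha_N>\bar\alpha$, she buys the indemnity $(Y-y_N)_+$, where $y_N$ is the left $\bar\alpha$-quantile of $F_N$. The reinsurer is the sender, and his expected profit is
\[
\Pi_N=\kappa\,\E\big[(Y-y_N)_+\1\{\alpha_N>\bar\alpha\}\big].
\]
If $\alpha>\bar\alpha$, disclosing the state at the outset makes the insurer buy in every state. We consider the case $\alpha<\bar\alpha$.

\begin{theorem}
\label{thm:reinsurance}
Let $0<\alpha<\bar\alpha$, let $\mu_0$ be atomless, and let the revelation be gradual. Choose $t^*$ with $\mu_0([\underline t,t^*])=\alpha/\bar\alpha$, and put
\[
\Pi^*=\bar\alpha\,\E\big[t^{-1}\1\{t\le t^*\}\big].
\]
Every covert sequence has $\limsup_N\Pi_N\le\Pi^*$, and some covert sequence has $\Pi_N\to\Pi^*$. In contrast, if $\bar t/\underline t\le\log(1-\bar\alpha)/\log(1-\alpha)$, every state-based policy with $N=1$ earns zero.
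\end{theorem}

For example, take $\alpha=0.2$, $\kappa=0.5$ and $t$ uniform on $[1,1.8]$. One round of signals about the state sells no cover at all. Covert dynamic persuasion sells cover, in the limit, in the riskiest $60\%$ of states.

\section{Conclusion}
\label{sec:conclusion}

When the state is revealed gradually, the loss has regular densities and the sender can condition on it, time-consistent revision restricts the receiver's final confidence levels only through their means and their order. Her beliefs need show almost no trace of the intervention. The cause is that the model treats two kinds of information differently: observations trigger a revision and signals do not. If signals triggered the same revision, the threshold would stay fixed, and the level would remain within $d_N$ of its value without signals.

Two questions remain open. We have not described the implementable set for state-based policies with continuous losses, which Proposition \ref{prop:two} shows can be smaller. We also have no rate in Theorem \ref{thm:main} when the observations are informative about the loss.

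\appendix

\section{Proofs from Section \ref{sec:perse}}

\subsection{A steering lemma}

Theorems \ref{thm:main} and \ref{thm:finite} rest on one construction. Let $X$ be a random element of a standard Borel space, jointly distributed with $\theta$, whose law does not depend on $N$. Assume that for every bounded Borel $\varphi$,
\begin{equation}
\label{eq:gradX}
\max_k\big|\E[\varphi(X)|\cF_k]-\E[\varphi(X)|\cF_{k-1}]\big|\to0\quad\text{in probability.}
\end{equation}
Let $0=b_0\le\dots\le b_m=1$ and $0=a_0<\dots<a_r=1$ be Borel functions of $X$. Assume that the vector $b=(b_j)$ takes $n<\infty$ values and that $a_i-a_{i-1}\ge g$ for a constant $g>0$. Fix $\eta\in(0,g/4]$, $w_0>0$, and numbers $u_i$ with $u_0=0$, $u_r=1$ and $|u_i-\E a_i|\le\eta/2$.

We consider policies that may \emph{stop} at some stage, either by \emph{failure} or by \emph{exhaustion}. The receiver recognizes a stop upon seeing the signal of that stage. Stage $k$ is \emph{active} if there is no stop at stages $1,\dots,k$. We write $\cH_k^-$ and $\cH_k$ for her information under this policy, and $B_k^j=\E[b_j|\cH_k]$.

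\begin{lemma}
\label{lem:steer}
For all large $N$ there are a policy with finitely many signals, depending on $(\theta,X)$, and $(\cH_k)$-adapted processes $\beta^i_k$ with $\beta_0^i=u_i$, such that the following hold.
\begin{enumerate}
\item[(a)] Failure has probability at most $\eta$.
\item[(b)] At an active stage $k$, we have $\E[\beta_k^i|\cH_k^-]=\beta_{k-1}^i$ and $0=\beta_k^0<\dots<\beta_k^r=1$. For each $0<i<r$ there is an $\cH_k^-$-measurable index $j$ with $B_k^{j-1}<\beta_k^i<B_k^j$.
\item[(c)] At an active stage $k$, we have $|\beta_k^i-\E[a_i|\cF_k]|\le3\eta$. The laws of $X$ given $\cH_k^-$ and $\cH_k$ are within $3\eta$ in total variation of its laws given $\cF_{k-1}$ and $\cF_k$, respectively.
\item[(d)] If exhaustion occurs at stage $k$, there are an index $0<j<m$ and a law $Q$, within $2\eta$ in total variation of the law of $X$ given $\cF_{k-1}$, such that $\E_Qb_j\in[g/2,1-g/2]$ and $\Var_Qb_j<w_0$.
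\end{enumerate}
\end{lemma}

\begin{proof}
Let $0<\delta\le\min\{g,w_0\}/4$, to be fixed below, and put $\lambda=2\delta/w_0\le1/2$. For each value $z$ of $b$, let $\pi_k(i,z)=\E[a_i\1\{b=z\}|\cF_k]$. Define
\[
E_k=\Big\{\max_{i,z}|\pi_k(i,z)-\pi_{k-1}(i,z)|\le\frac{\delta}{18n}\Big\}\in\cF_k,
\qquad
p_N=\PP\Big(\bigcup_kE_k^c\Big).
\]
By \eqref{eq:gradX}, $p_N\to0$ for fixed $\delta$.

\emph{The policy.} Divide each stage into steps: $\lceil\delta^{-2}\rceil$ slots for nudges, which may be left empty, then a report, then the observation. At any step, with current information $\cH$, put $B^j=\E[b_j|\cH]$ and $M^i=\E[a_i|\cH]$. Let $\beta^i$ be $u_i$ plus the sum of the increments of $M^i$ at the observation steps so far, and let $S^i=M^i-\beta^i$. The value of $\beta^i$ after $\theta_k$ is $\beta_k^i$. At stage $k$ the sender proceeds as follows.
\begin{enumerate}
\item While some pair $0<i<r$, $0<j<m$ has $|\beta^i-B^j|\le\delta$, take the first such pair and let $w=\Var(b_j|\cH)$. If $w<w_0$, stop by exhaustion. Otherwise send a nudge $e\in\{-1,1\}$, drawn with probability
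\[
\tfrac12\big(1+2\delta e\,(b_j-B^j)/w\big).
\]
\item Report whether $E_k$ occurs.
\end{enumerate}
Let $L(z)$ be the product of the factors $1+2\delta e(z_j-B^j)/w$ over all nudges so far. Let $q_k$ be the conditional probability of $E_k^c$ just before the report. The policy stops by failure as soon as one of the following happens:
\begin{itemize}
\item[(F1)] the total number of nudges reaches $\lceil\delta^{-2}\rceil$;
\item[(F2)] $|L(z)-1|>\eta$ for some $z$;
\item[(F3)] $|S^i|>\eta$ for some $i$;
\item[(F4)] a report is made, and either it says $E_k^c$ or $q_k>\eta$.
\end{itemize}
None of these is triggered by an observation step. After a stop the sender is silent and all processes are frozen.

Given the current information, each nudge is a fair sign. It multiplies the belief by its factor, so it moves $B^j$ by exactly $2\delta e$ and each $M^i$ by at most $\lambda$. The frozen processes $B^j$, $M^i$, $\beta^i$, $S^i$ and $L(z)$ are martingales along the steps.

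\emph{Proof of (a).} Let $\#$ be the total number of nudges. Each $|\beta^i-B^j|$ is a submartingale. It is bounded by $3$, because $|S^i|\le1+\eta$. A nudge for the pair $(i,j)$ takes it from at most $\delta$ to a value with conditional mean $2\delta$. Summing over pairs gives
\begin{equation}
\label{eq:count}
\E\#\le3rm/\delta .
\end{equation}
Hence (F1) has probability at most $3rm\delta$.

The martingale $L(z)$ moves only at nudges, each time by at most $2\lambda$. By Chebyshev's inequality for its final value, (F2) has probability at most $4n\lambda^2\E\#/\eta^2$.

At most one report says $E_k^c$. So the sum of $q_k$ over the reports that are made has mean at most $p_N$, and (F4) has probability at most $p_N+p_N/\eta$.

The martingale $S^i$ starts within $\eta/2$ of zero and does not move at observations. It moves by at most $\lambda$ at a nudge. Its increment at a report has conditional second moment at most $q_k(1-q_k)$, since $0\le a_i\le1$. Thus (F3) has probability at most $4r(\lambda^2\E\#+p_N)/\eta^2$.

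By \eqref{eq:count}, $\lambda^2\E\#\le12rm\delta/w_0^2$, uniformly in $N$. Choosing $\delta$ small and then $N$ large proves (a).

\emph{Proof of (b).} The nudge probabilities depend only on $b$ and on what the receiver has already seen. Past reports are functions of past observations. By Bayes' rule, her belief during the nudges of stage $k$ is therefore $\PP(\cdot|\cF_{k-1})$ reweighted by $L(b)$. Her belief after $\theta_k$ is $\PP(\cdot|\cF_k)$ reweighted by $L(b)$. In particular, after the last nudge of an active stage $k$,
\[
M^i=\frac{\sum_zL(z)\pi_{k-1}(i,z)}{\sum_zL(z)\pi_{k-1}(r,z)},
\qquad
B^j=\frac{\sum_zL(z)z_j\pi_{k-1}(r,z)}{\sum_zL(z)\pi_{k-1}(r,z)} .
\]
Call these values $\bar M^i$ and $\bar B^j$. The values $M_k^i$ and $B_k^j$ after $\theta_k$ are given by the same formulas with $\pi_k$ in place of $\pi_{k-1}$.

On $E_k$, each numerator and denominator changes by at most $\frac32n\cdot\frac{\delta}{18n}=\delta/12$. The denominators are at least $1/2$ and the ratios lie in $[0,1]$. Hence $|M_k^i-\bar M^i|\le\delta/3$ and $|B_k^j-\bar B^j|\le\delta/3$. Since $E_k$ has been reported, $\E[M_k^i|\cH_k^-]$ is also within $\delta/3$ of $\bar M^i$. Therefore $|\beta_k^i-\beta_{k-1}^i|\le2\delta/3$.

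The nudges ended with $|\beta_{k-1}^i-\bar B^j|>\delta$ for all $0<i<r$ and $0<j<m$. So $\beta_k^i-B_k^j$ is nonzero and has the sign of $\beta_{k-1}^i-\bar B^j$, which is $\cH_k^-$-measurable. Also $\beta_k^i-\beta_k^{i-1}\ge g-2\eta>0$, while $\beta^0=B^0=0$ and $\beta^r=B^m=1$. The martingale identity holds by the definition of $\beta^i$. This proves (b).

\emph{Proof of (c) and (d).} Reweighting by a function with values in $[1-\eta,1+\eta]$ changes a law by at most $2\eta$ in total variation. Conditioning on $E_k$ changes it by at most $q_k\le\eta$ more. Together with $|S^i|\le\eta$, this gives (c). For (d), let $Q$ be the belief about $X$ at the moment of exhaustion. The selected pair has $\beta^i\in[g-\eta,1-g+\eta]$ and $|B^j-\beta^i|\le g/4$, so $B^j\in[g/2,1-g/2]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Part (i) follows because $\alpha_N(u)$ has mean $u$ and is nondecreasing in $u$.

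For part (ii), fix an integer $r\ge2$ and put
\[
u_i=\frac ir,\qquad a_i=\Big(1-\frac1r\Big)a(t,u_i)+\frac{u_i}{r},\qquad g=\frac1{r^2},\qquad \eta=w_0=\frac g4 .
\]
After a change on a null set of states, $a_0=0$, $a_r=1$ and $a_i-a_{i-1}\ge g$.

\emph{Step 1: making the loss uniform within cells.} Let $1/h$ be a positive integer and let $y_j=-1/h+jh$ for $j\in\mathbb Z$. The cells are $I_j=(y_{j-1},y_j]$, and $J$ is the index of the cell that contains $Y$. Put $m=2/h^2$. For $y\in I_j$ with $1\le j\le m$, let $\underline f(t,y)$ be the essential infimum of $f(t,\cdot)$ on $I_j$. Put $\underline f=0$ elsewhere. This function is Borel by Fubini's theorem, and $\underline f\le f$ almost everywhere. As $h\to0$, it converges to $f$ at every continuity point of $f(t,\cdot)$.

The sender draws an event $G$ with conditional probability $\underline f(t,Y)/f(t,Y)$ given $(\theta,Y)$. His first signal says whether $G$ occurs, and on $G^c$ he says nothing more. Let $\chi(t)=\sup_jP(I_j|t)$. By dominated convergence we can fix $h$, independently of $N$, such that
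\begin{equation}
\label{eq:h}
\PP(G^c)\le\eta^2,\qquad \E\chi(t)\le\eta^2 .
\end{equation}
Let $\tilde\PP=\PP(\cdot|G)$. Under $\tilde\PP$ we have $1\le J\le m$, and $V=(Y-y_{J-1})/h$ is uniform on $(0,1)$ and independent of $(\theta,J)$.

\emph{Step 2: steering.} We apply Lemma \ref{lem:steer} under $\tilde\PP$, with $X=(t,J)$ and $b_j=\1\{J\le j\}$. By \eqref{eq:h}, $|\tilde\E a_i-u_i|\le\eta^2\le\eta/2$. To check \eqref{eq:gradX}, let $\gamma_k=\PP(G|\cF_k)$. Then
\[
\tilde\E[\varphi(X)|\cF_k]=\E[\varphi(X)\1_G|\cF_k]/\gamma_k .
\]
The numerator and the denominator are conditional expectations of bounded functions of $t$ that do not depend on $N$. Their largest increments therefore tend to zero in probability, under $\PP$ and hence under $\tilde\PP$. Stopping at the first $k$ with $\gamma_k\le s$ gives $\tilde\PP(\min_k\gamma_k\le s)\le s/\PP(G)$ for every $s>0$. These two facts prove \eqref{eq:gradX}.

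Exhaustion cannot occur, because an indicator with mean in $[g/2,1-g/2]$ has variance at least $g/4$. On $G$, the sender runs the policy of the lemma. Let $W$ consist of $\theta$, $J$ and all signals of that policy. Under $\tilde\PP$, $V$ is independent of $W$.

\emph{Step 3: making $\beta^i$ the receiver's level.} We work under $\tilde\PP$. Fix an integer $\Lambda\ge Nr/\eta$, and let $K_1,K_2,\dots$ be the digits of $V$ in base $\Lambda$. They are independent, uniform, and independent of $W$.

For each active stage $k$ and each $j\in\{1,\dots,m\}$, the sender uses fresh randomness to draw a uniform point of $[B_k^{j-1},B_k^j]$. He lets $R_k^j$ be the least $i\ge1$ for which $\beta_k^i$ is at least that point. He can do this before $\theta_k$ is public, because he knows $\theta$. At inactive stages he sets $R_k^j=1$. Let $R_k=(R_k^1,\dots,R_k^m)$ and
\[
C_k=(K_k-R_k^J)\bmod\Lambda .
\]
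To the signal of stage $k$ he appends $C_k$ and, if $k>1$, the whole vector $R_{k-1}$. The signal set is still finite.

Given $(W,R_1,\dots,R_N)$, the codes $C_1,\dots,C_N$ are independent and uniform. Given $W$, the vectors $R_l$ are independent, and the law of $R_l$ is $\cH_l$-measurable. Thus the conditional law of $(C_1,\dots,C_k,R_1,\dots,R_{k-1})$ given $(W,R_k)$ is $\cH_{k-1}$-measurable. It follows that
\begin{equation}
\label{eq:secret}
\text{the laws of $(W,R_k)$ given $\cG_k^-$ and $\cG_k$ equal its laws given $\cH_k^-$ and $\cH_k$, respectively.}
\end{equation}

Call stage $k$ \emph{good} if it is active and $C_l<\Lambda-r$ for all $l\le k$. This event belongs to $\cG_k^-$. Stage $N$ is good with probability at least $1-\eta-Nr/\Lambda\ge1-2\eta$. At a good stage $k$, fix $0<i<r$, take $j$ from Lemma \ref{lem:steer}(b), and put
\[
\nu=y_{j-1}+h\Big(\sum_{l<k}(C_l+R_l^j)\Lambda^{-l}+(C_k+i+1)\Lambda^{-k}\Big).
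\]
This threshold is $\cG_k^-$-measurable and lies in $I_j$. On $\{J=j\}$ we have $K_l=C_l+R_l^j$ for all $l\le k$. Hence, up to a null set,
\[
\{Y\le\nu\}=\{J<j\}\cup\{J=j,\ R_k^j\le i\}.
\]
By \eqref{eq:secret} and the definition of $R_k^j$,
\[
F_k(\nu)=B_k^{j-1}+(B_k^j-B_k^{j-1})\,\frac{\beta_k^i-B_k^{j-1}}{B_k^j-B_k^{j-1}}=\beta_k^i .
\]
Conditioning on $\cG_k^-$ and using \eqref{eq:secret} again gives $F_k^-(\nu)=\beta_{k-1}^i$. These are the equations \eqref{eq:quantile}. By uniqueness and induction, $\alpha_k(u_i)=\beta_k^i$ at every good stage. For $i=0$ and $i=r$ this is immediate.

\emph{Step 4: the estimates.} We return to $\PP$. By \eqref{eq:h}, Step 3 and Doob's maximal inequality, the following hold together with probability at least $1-5\eta$: $G$ occurs, stage $N$ is good, $\max_k(1-\gamma_k)\le\eta$, and $\max_k\E[\chi(t)|\cF_k]\le\eta$.

On this event the receiver's law of $(t,J)$ is at all times within $4\eta$ in total variation of the corresponding law without signals. Of this, $3\eta$ comes from \eqref{eq:secret} and Lemma \ref{lem:steer}(c), and $\eta$ from conditioning on $G$. For $y\in I_j$, the event $\{t\in E,Y\le y\}$ lies between $\{t\in E,J<j\}$ and $\{t\in E,J\le j\}$. Given $\cF_k$, the probabilities of these two events differ by at most $\eta$. Therefore $d_N\le5\eta$.

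On the same event $|\alpha_N(u_i)-a_i|\le3\eta$, because $t$ is $\cF_N$-measurable. Hence $\E|\alpha_N(u_i)-a(t,u_i)|\le8\eta+1/r\le2/r$. Monotonicity and the mean constraint give
\[
\E|\alpha_N(u)-\alpha_N(u_i)|=\E|a(t,u)-a(t,u_i)|=|u-u_i| .
\]
So, for all large $N$, we have a policy with $\PP(d_N>5\eta)\le5\eta$ and $\sup_u\E|\alpha_N(u)-a(t,u)|\le4/r$. Letting $r$ grow slowly enough with $N$ proves (ii).

\emph{Proof of \eqref{eq:tracking}.} The martingale $\alpha_k(u)-\E[a(t,u)|\cG_k]$ has a final value that tends to zero in $L^1$. By Doob's inequality its largest absolute value tends to zero in probability. Moreover, $\E[a(t,u)|\cG_k]$ is within $d_N$ of $\E[a(t,u)|\cF_k]$.

\emph{Proof of (iii).} First implement the target $a(t,u)=u$ covertly. Fix $r$, let $u_i=i/r$, and put $e_N=d_N+\max_{i,k}|\alpha_k(u_i)-u_i|$. By \eqref{eq:tracking}, $e_N\to0$ in probability. At the threshold $\nu_k$ of the receiver who started at $u_i$, both $F_{k-1}^0$ and $F_k^0$ are within $e_N$ of $u_i$. These thresholds are nondecreasing in $i$, so $\|F_k^0-F_{k-1}^0\|_\infty\le1/r+2e_N$. As $r$ is arbitrary, $\max_k\|F_k^0-F_{k-1}^0\|_\infty\to0$ in probability.

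Now let $E$ be Borel with $\alpha=\mu_0(E)\in(0,1)$; the other cases are trivial. Implement the profile $\1_E$ covertly. By \eqref{eq:quantile},
\[
\max_k|\alpha_k-\alpha_{k-1}|\le2d_N+\max_k\|F_k^0-F_{k-1}^0\|_\infty\to0
\]
in probability. By \eqref{eq:tracking}, the largest increment of $\PP(t\in E|\cF_k)$ also tends to zero in probability. \qed

\subsection{Proofs of Corollaries \ref{cor:value} and \ref{cor:spectral}}

\begin{proof}[Proof of Corollary \ref{cor:value}]
Since $\E\alpha_N=\alpha$, every policy and every $p$ satisfy
\[
\E\,v(t,\alpha_N)\ge\E\min_u[v(t,u)+p(u-\alpha)].
\]
For $s\in[0,1]$, let $\Psi(s)$ be the infimum of $\E\,v(t,a(t))$ over profiles with mean $s$. Given two profiles $a$ and $a'$, Lyapunov's convexity theorem provides a set of states that carries any prescribed common fraction of the integrals of $a-a'$ and $v(t,a)-v(t,a')$. Using $a$ on this set and $a'$ off it shows that $\Psi$ is convex.

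Let $-p$ be a subgradient of $\Psi$ at the interior point $\alpha$. Every profile $a$ then satisfies $\E[v(t,a)+p(a-\alpha)]\ge\Psi(\alpha)$. Taking for $a$ a measurable pointwise minimizer gives $\E\min_u[v(t,u)+p(u-\alpha)]\ge\Psi(\alpha)$. Finally, Theorem \ref{thm:main}(ii), bounded convergence and a diagonal argument give a covert sequence with $\E\,v(t,\alpha_N)\to\Psi(\alpha)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spectral}]
Take $U$ independent of everything else. Let $Z_N=\int_0^1S_N(v)\,dv$. Since $\alpha_N(0)=0$, we have $\inf\sigma\le Z_N\le\sup\sigma$.

For necessity, put $\xi=\sup\{u:\alpha_N(u)<U\}$. The event $\{\alpha_N(u)<U\}$ has probability $1-u$ and lies between $\{\xi>u\}$ and $\{\xi\ge u\}$. So $\xi$ is uniform, and for each $u$ the three events agree almost surely. By \eqref{eq:spectral} and Fubini's theorem, $Z_N\sigma_N(U)=S_N(U)=\sigma(\xi)$ almost surely. Pass to a subsequence along which $Z_N$ converges in law to some $W$. Since $Z_N$ is independent of $U$ and $\E|\sigma_N(U)-\sigma'(U)|\to0$, we obtain \eqref{eq:factor}.

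For sufficiency, realize $W$ as a function $W(t)$, which is possible because $\mu_0$ is atomless. The variable $W(t)\sigma'(U)$ has quantile function $\sigma$. On an extension of the space there is therefore a uniform $\xi$ with $\sigma(\xi)=W(t)\sigma'(U)$. The target $a(t,u)=\PP(\xi\le u|t)$ is plausible. If $q_t$ is the left quantile function of $\xi$ given $t$, then
\[
S(t,v):=\int\1\{a(t,u)<v\}\,\varsigma(du)=\sigma(q_t(v)).
\]
This is a quantile function of $\sigma(\xi)$ given $t$, so $S(t,\cdot)=W(t)\sigma'$ almost everywhere. Implement $a$ covertly. Then
\[
\E\|S_N-S(t,\cdot)\|_{L^1}\le\int\E|\alpha_N(u)-a(t,u)|\,\varsigma(du)\to0,
\]
because $\varsigma$ is finite. The normalizing constants are at least $\inf\sigma>0$, so $\|\sigma_N-\sigma'\|_{L^1}\to0$ in probability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\emph{Part (i).} Put $\epsilon^2=\E\|F_N-F_0\|_\infty^2$, and choose $\nu_0$ with $F_0(\nu_0)=\alpha$. Fix $y\in\R$ and define
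\[
D_k=\alpha_k-F_k(y),\qquad D_k^-=\alpha_{k-1}-F_k^-(y).
\]
The sequence $D_0,D_1^-,D_1,D_2^-,\dots$ is a martingale. Let $\iota_k=1$ if $\nu_k\ge y$, and $\iota_k=-1$ otherwise. By \eqref{eq:quantile}, $|D_k|=\iota_kD_k$ and $|D_k^-|=\iota_kD_k^-$. Since $\iota_k$ is $\cG_k^-$-measurable,
\[
\E|D_k|-\E|D_{k-1}|=\E[(\iota_k-\iota_{k-1})D_k^-]=2\,\E\big[|D_k^-|\,\1\{\iota_k\ne\iota_{k-1}\}\big].
\]
When $\iota_k\ne\iota_{k-1}$, we have $|D_k^-|\le|D_k^--D_{k-1}|=|F_k^-(y)-F_{k-1}(y)|$. By orthogonality of martingale increments, the second moments of the last quantities sum to at most $\epsilon^2$. With $n(y)=\sum_k\PP(\iota_k\ne\iota_{k-1})$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:tanaka}
\E|D_N|-|D_0|\le2\epsilon\sqrt{n(y)} .
\end{equation}

The points $y$ with $\iota_k\ne\iota_{k-1}$ form the interval between $\nu_{k-1}$ and $\nu_k$. Since $F_k^-(\nu_k)=\alpha_{k-1}=F_{k-1}(\nu_{k-1})$, the $F_0$-measure of this interval is at most $\|F_k^--F_0\|_\infty+\|F_{k-1}-F_0\|_\infty$. By Jensen's inequality each term has mean at most $\epsilon$. Hence
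\begin{equation}
\label{eq:occupation}
\int n(y)\,dF_0(y)\le2N\epsilon .
\end{equation}

Let $\Delta=(\E|\alpha_N-\alpha|-\epsilon)_+$ and $z=F_0(y)$. We have $|D_0|=|z-\alpha|$ and $\E|D_N|\ge\E|\alpha_N-\alpha|-|z-\alpha|-\epsilon$. So \eqref{eq:tanaka} yields
\[
(\Delta-2|z-\alpha|)_+^2\le4\epsilon^2n(y).
\]
Since $\alpha_N\in[0,1]$ has mean $\alpha$, we have $\Delta\le\E|\alpha_N-\alpha|\le2\min\{\alpha,1-\alpha\}$. Thus the interval $|z-\alpha|\le\Delta/2$ lies in $[0,1]$. Under $dF_0$ the variable $z$ is uniform, and integration with \eqref{eq:occupation} gives $\Delta^3/3\le8N\epsilon^3$. Therefore $\E|\alpha_N-\alpha|\le(1+(24N)^{1/3})\epsilon\le4N^{1/3}\epsilon$.

\medskip
\emph{Part (ii).} The law $H$ is a finite mixture of laws with mean $\alpha$, each carried by at most two points of its support. The sender first announces a component, drawn independently of everything else. It thus suffices to treat a law on two points $\underline a<\alpha<\bar a$ with $\bar a-\underline a\le\ell$. We describe a policy with infinitely many rounds and use the first $N$.

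A \emph{test} is a function $\psi$ of $Y$ and the receiver's current information, with $|\psi|\le1$ and conditional mean zero. The sender draws a sign $e$ with probability $(1+e\psi)/2$. For the receiver $e$ is fair, and learning it multiplies her belief by $1+e\psi$. In an \emph{open} test he sends $e$. In a \emph{sealed} test at stage $k$ he sends $e\theta_k$. As $\theta_k$ has not been used before, this message is independent of $Y$, $e$ and the past. The receiver learns $e$ only when she observes $\theta_k$.

Let $m=\lceil2/\epsilon\rceil$ and $h=1/m\in[\epsilon/3,\epsilon/2]$. The cells are $I_j=\{y:(j-1)h<F_0(y)\le jh\}$, and $B^j$ is the current probability of $I_1\cup\dots\cup I_j$. For $0<j<m$ we maintain
\[
B^j=h(j+x_j/3)\quad\text{with }|x_j|<1,
\]
starting from $x_j=0$. Each cell then has probability at least $h/3$, and the distortion is at most $4h/3\le\epsilon$. Put
\[
K=\ell+h,\qquad \lambda=\frac{h}{576K},\qquad \phi(x)=(1-x)^{-2}+(1+x)^{-2}.
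\]
Let $u$ denote the current level. If $u\in\{\underline a,\bar a\}$, the sender is silent and the level stays put. Otherwise the round is \emph{active} and has two parts.
\begin{enumerate}
\item If $u=B^j$ for some $0<j<m$, he nudges with the open test
\[
\psi=\frac{hs}{3}\Big(\frac{\1\{Y\in I_j\}}{B^j-B^{j-1}}-\frac{\1\{Y\in I_{j+1}\}}{B^{j+1}-B^j}\Big),
\qquad s=\frac{\lambda}{\phi(x_j)} .
\]
This moves $x_j$ by $\pm s$ and leaves the other boundaries unchanged. Since $s\le\lambda(1-|x_j|)^2\le(1-|x_j|)/2$, the test is valid and $|x_j|<1$ is preserved.
\item Now $B^{j-1}<u<B^j$ for some $j$. Let $\nu$ be the current $u$-quantile, and let $\zeta>0$ be the distance from $u$ to the nearest of $B^{j-1},B^j,\underline a,\bar a$. He uses the sealed test
\[
\psi=\zeta\,\1\{Y\in I_j\}\Big(\frac{\1\{Y\le\nu\}}{u-B^{j-1}}-\frac{\1\{Y>\nu\}}{B^j-u}\Big).
\]
No boundary moves, and by \eqref{eq:quantile} the new level is $u\pm\zeta$.
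\end{enumerate}

The level stays in $[\underline a,\bar a]$. A boundary $j$ can therefore be nudged only if $jh$ is within $h/3$ of this interval. There are at most $2K/h$ such boundaries. For each of them consider
\[
\Phi=\phi(x_j)\,\big(K-|u-B^j|\big)\ge0,
\]
which is initially at most $2K$. A sealed test preserves the conditional mean of $\Phi$, because $u$ does not pass $B^j$. Nudges at other boundaries do not change $\Phi$.

At a nudge of boundary $j$, we have $\phi''\le192(1-|x_j|)^{-4}$ on $[x_j-s,x_j+s]$. Since $s\le\lambda(1-|x_j|)^2$, the mean of $\phi(x_j\pm s)$ lies between $\phi(x_j)$ and $\phi(x_j)+96\lambda^2$. The distance $|u-B^j|$ rises from $0$ to $hs/3$. So the conditional mean of the change in $\Phi$ is at most
\[
96\lambda^2K-\frac{hs}{3}\phi(x_j)=\frac{h\lambda}{6}-\frac{h\lambda}{3}=-\frac{h\lambda}{6}.
\]
The expected number of nudges at $j$ is thus at most $12K/(h\lambda)=6912(K/h)^2$. The total number $\#$ of nudges satisfies $\E\#\le13824(K/h)^3$.

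In each active round, with conditional probability at least $1/2$, the level lands on a boundary or on $\underline a$ or $\bar a$. Each landing ends the process or causes a nudge in the next round. The expected number of active rounds is therefore at most $2(\E\#+1)$. Since $K/h\le3(1+\ell/\epsilon)$, this is at most $C(1+\ell/\epsilon)^3$ for an absolute constant $C$. The level is a bounded martingale absorbed in $\{\underline a,\bar a\}$, so its final value has the required law. Markov's inequality bounds the probability that it is not absorbed by stage $N$. This proves (ii).

\medskip
\emph{Part (iii).} The upper bound follows from (i) and $\E|\alpha_N-\alpha|\le2\min\{\alpha,1-\alpha\}$. For the lower bound, put $c_0=(128C)^{-1/3}$ and $\zeta=\min\{c_0N^{1/3}\epsilon,\alpha,1-\alpha\}$. If $N\ge16C$, apply (ii) to the uniform law on $\{\alpha-\zeta,\alpha+\zeta\}$. The error is at most $4C/N+32Cc_0^3\le1/2$, so $\E|\alpha_N-\alpha|\ge\zeta/2$. If $N<16C$, use one sealed test with the whole line as the only cell and with $\zeta=\min\{\epsilon,\alpha,1-\alpha\}$. It moves the level by $\pm\zeta$ and has distortion $\zeta$. \qed

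\subsection{Proofs of Proposition \ref{prop:two} and Theorem \ref{thm:finite}}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Let $p_k^-$ and $p_k$ be the probabilities of $t_1$ given $\cG_k^-$ and $\cG_k$. Under a state-based policy, $F_k^-$ and $F_k$ are the corresponding mixtures of the two conditional laws. So \eqref{eq:quantile} gives $\alpha_k-\alpha_{k-1}=-\Gamma_k(p_k-p_k^-)$, where $\Gamma_k=P(Y\le\nu_k|t_2)-P(Y\le\nu_k|t_1)\ge0$ is $\cG_k^-$-measurable. Hence
\[
\E\big[(\alpha_k-\alpha_{k-1})\1\{t=t_1\}\big]=-\E\big[\Gamma_k(p_k-p_k^-)^2\big]\le0 .
\]
Summing over $k$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $c_1>0$ be a lower bound for $|P(Y\le y_j|t)-P(Y\le y_j|t')|$ over $t\ne t'$ and $j<m$. Fix $\epsilon\in(0,1)$. Apply Lemma \ref{lem:steer} with $X=t$, $b_j=P(Y\le y_j|t)$, $r=2$, $u_1=\alpha$, and
\[
a_1=(1-\epsilon)a+\epsilon\alpha,\qquad g=\epsilon\min\{\alpha,1-\alpha\},\qquad \eta=g/4,\qquad w_0=c_1^2\eta/2 .
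\]
The policy is state-based, so $B_k^j=F_k(y_j)$. By part (b) of the lemma, at active stages $\alpha_k=\beta_k^1$ solves \eqref{eq:revision} with $\nu_k=y_j$. The sender selects this solution. At a stop he appends $t$ to the current signal. From then on the belief about $Y$ is $P(\cdot|t)$, so \eqref{eq:revision} allows him to keep the level constant. If there is no stop, part (c) gives $|\alpha_N-a_1(t)|\le3\eta$ and $d_N\le3\eta$.

Suppose that exhaustion occurs at stage $k$. For independent states $t,t'$ with the law $Q$ of part (d),
\[
w_0>\Var_Qb_j=\tfrac12\E(b_j(t)-b_j(t'))^2\ge\tfrac12c_1^2\big(1-\max_tQ(t)\big).
\]
Hence some state has probability at least $1-3\eta$ given $\cF_{k-1}$. Let $\tau\le N$ be the first time $l$ at which some state $\hat t$ has probability at least $1-3\eta$ given $\cF_l$. Then $\tau\le k-1$.

By Doob's inequality, outside an event of probability at most $3\sqrt\eta$ we have $\PP(t\ne\hat t|\cF_l)\le\sqrt\eta$ for all $l\ge\tau$. Taking $l=N$ shows that then $t=\hat t$. In this case disclosure of $t$ causes distortion at most $\sqrt\eta$, and
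\[
|\alpha_N-a_1(t)|=|\beta_{k-1}^1-a_1(t)|\le3\eta+\sqrt\eta .
\]
Altogether, $d_N$ and $|\alpha_N-a_1(t)|$ are at most $4\sqrt\eta$ with probability at least $1-4\sqrt\eta$. Letting $\epsilon$ decrease to zero slowly enough with $N$ completes the proof.
\end{proof}

\section{Proofs from Section \ref{sec:actions}}

\begin{proof}[Proof of Corollary \ref{cor:actions}]
Implement $a$ covertly. Every subsequence has a further subsequence along which, in a coupling with a common $t$, we have $d_N\to0$ and $\alpha_N\to a(t)$ almost surely. Since $F_N^0$ is the distribution function of $P(\cdot|t)$, the law of each $l(x,Y)$ given $\cG_N$ then converges weakly to its law given $t$. The quantile functions converge boundedly almost everywhere. As $a(t)<1$, it follows that
\[
\AVaR_{\alpha_N}(l(x,Y)|\cG_N)\to\AVaR_{a(t)}(l(x,Y)|t)\quad\text{for every }x\in A.
\]
The set $A$ is finite and the limiting minimizer is unique, so eventually the receiver chooses $x^*(t)$.
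\end{proof}

\section{Proofs from Section \ref{sec:application}}

\begin{proof}[Proof of Theorem \ref{thm:reinsurance}]
Take a covert sequence. The $\bar\alpha$-quantile of $P(\cdot|t)$ is unique and equals $t^{-1}\log(1+\kappa)$, so $y_N$ converges to it in probability. For every $M>0$,
\[
\E\int_0^\infty|F_N-F_N^0|\,dy\le M\,\E d_N+2\,\E(Y-M)_+ .
\]
The left side therefore tends to zero. Consequently
\[
\kappa\,\E[(Y-y_N)_+|\cG_N]=\kappa\int_{y_N}^\infty(1-F_N)\,dy\ \to\ \frac{\kappa}{(1+\kappa)t}=\frac{\bar\alpha}{t}
\]
in probability. The convergence also holds in $L^1$, because these variables are dominated by the uniformly integrable family $\kappa\E[Y|\cG_N]$. Hence
\[
\Pi_N=\bar\alpha\,\E\big[t^{-1}\1\{\alpha_N>\bar\alpha\}\big]+o(1).
\]
By Markov's inequality, $\PP(\alpha_N>\bar\alpha)\le\alpha/\bar\alpha$. Among events of at most this probability, $\{t\le t^*\}$ maximizes the integral of $1/t$. This proves the upper bound.

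For $\alpha'\in(\bar\alpha,1)$, choose $t'$ with $\mu_0([\underline t,t'])=\alpha/\alpha'$. The profile $\alpha'\1\{t\le t'\}$ has mean $\alpha$, and exponential densities satisfy Assumption \ref{ass:density}. Theorem \ref{thm:main}(ii) gives a covert sequence with $\Pi_N\to\bar\alpha\E[t^{-1}\1\{t\le t'\}]$. Letting $\alpha'$ decrease to $\bar\alpha$ slowly enough with $N$ attains $\Pi^*$.

Finally, let $N=1$ and let the policy be state-based. Then $\alpha=F_1^-(\nu_1)\ge1-e^{-\underline t\nu_1}$. Under the stated condition,
\[
\alpha_1=1-e^{-t\nu_1}\le1-(1-\alpha)^{\bar t/\underline t}\le\bar\alpha ,
\]
so no cover is sold.
\end{proof}

\end{document}
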